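\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{float}
\usepackage{fullpage}
\usepackage{algorithmic}
\usepackage{hyperref}

\floatstyle{ruled}
\newfloat{algorithm}{tbp}{loa}
\floatname{algorithm}{Algorithm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\clip}{\operatorname{clip}}
\newcommand{\wtO}{\widetilde{O}}
\newcommand{\whSigma}{\widehat{\Sigma}}
\newcommand{\whl}{\widehat{\lambda}}
\newcommand{\wx}{\widetilde{x}}
\newcommand{\eps}{\epsilon}

\title{A Simpler Proof of Gap-free Differentially Private PCA\\ for Gaussian Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Ene and Nguyen that clipped private
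power iteration solves gap-free PCA for Gaussian data with
$\wtO(d/\alpha^{2}+d/(\eps\alpha))$ samples. A rotational symmetry of the data
matrix rules out clipping, and convergence follows from two second-moment
computations.
\end{abstract}

\section{Introduction}

The first task in principal component analysis (PCA) is to find a direction
along which the data has nearly maximal variance. When each datapoint belongs
to a person, we want to release such a direction under differential privacy.
This note concerns the number of Gaussian samples that an efficient algorithm
needs for this task when no eigenvalue gap is assumed.

The input is a list $y_{1},\dots,y_{n}\in\R^{d}$. An algorithm $M$ is
$(\eps,\delta)$-differentially private (DP) if
$\Prob[M(Y)\in E]\le e^{\eps}\Prob[M(Y')\in E]+\delta$ for every event $E$ and
all lists $Y,Y'$ that differ in one entry. Privacy is required of all inputs.
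Accuracy is required when the $y_{i}$ are independent draws from $N(0,\Sigma)$
with $\Sigma\succeq0$ unknown, and it is measured against
$\lambda_{1}=\|\Sigma\|_{2}$. Ene and Nguyen \cite{EneNguyen26} proved the
following theorem for small $\alpha$ and with success probability $1/64$. We
prove it for the same algorithm, with the same logarithmic factors. Here $\wtO$
hides powers of $\log(d/(\alpha\eps\delta))$, and the explicit sample bound
is~\eqref{eq:n}.

\begin{thm}\label{thm:main}
Let $\alpha,\eps,\delta\in(0,1)$ and let $\Lambda>0$ be public. Then
Algorithm~\ref{alg:pca} is $(\eps,\delta)$-DP. Moreover, there is a threshold
\[
n_{0}=\wtO\left(\frac{d}{\alpha^{2}}+\frac{d}{\eps\alpha}\right)
\]
such that, given $n\ge n_{0}$ independent samples from $N(0,\Sigma)$ with
$\lambda_{1}\le\Lambda\le2\lambda_{1}$, the algorithm returns a unit vector $x$
with $x^{\top}\Sigma x\ge(1-\alpha)\lambda_{1}$ with probability at least
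$9/10$.
\end{thm}

Two things have to be shown: that clipping is unlikely although the iterates
depend on the data, and that the power method tolerates the added noise. For
the first, \cite{EneNguyen26} uses the privacy guarantee to decouple the
iterates from each sample. We observe instead that the unclipped iterates see
the data only through the empirical covariance, so the claim follows by
symmetry. For the second, \cite{EneNguyen26} expands the logarithm of the
overlap with a top eigenvector at every step. The error terms have this overlap
in their denominators. Controlling them takes a stopping time, Doob's maximal
inequality, and an argument that the stopping time is not reached. We work with
the unnormalized iterate, whose overlap is exactly a martingale, and take a
logarithm once, at the end. No such error terms arise, and Markov's inequality
suffices.

\textbf{Related work.} Liu, Kong and Oh \cite{LiuKO22} reached this sample
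complexity with an inefficient algorithm, and the efficient algorithms of
\cite{LiuKJO22,NguyenEN26} need an eigenvalue gap. The efficient gap-free
problem was posed by Gavin Brown and solved concurrently in \cite{EneNguyen26}
and by Gu et al.\ \cite{GuKTY26}. These are the two earlier proofs that we know
of. Gu et al.\ analyze a private version of Oja's algorithm by a majorization
induction for the second moment of a random matrix product, followed by a
multiscale reduction to the Rayleigh quotient. They too control clipping
through privacy. Their result covers sub-Gaussian data, to which our symmetry
argument does not extend.

\textbf{Credit for ideas.} The algorithm, its routine privacy analysis, and the
comparison with an unclipped run come from \cite{EneNguyen26}; Brown et al.\
\cite{BrownDELST24} made such a comparison earlier for linear regression.
Section~\ref{sec:power} adapts to the power method a scheme that Allen-Zhu and
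Li \cite[Theorem 4]{AllenZhuLi17} used for Oja's algorithm, in which the length
of the unnormalized iterate is bounded above through Rayleigh quotients and
below through a top eigenvector. Moments of unnormalized iterates also appear
in \cite{JainJKNS16,Shamir16}. The invariance used in
Section~\ref{sec:clipping} is classical, and it explains the low coherence of
Gaussian data exploited in \cite{NguyenEN26}. Hardt and Roth \cite{HardtR13}
bounded the coordinates of private power iterates using a different symmetry,
that of signs in the eigenbasis.

\section{Preliminaries}

We need two standard facts. The first locates the singular values of a Gaussian
matrix.

\begin{lem}[{\cite[Theorem II.13]{DavidsonSzarek01}}]\label{lem:gauss}
Let $G$ be an $m\times k$ matrix of independent $N(0,1)$ entries, where
$m\ge k$, and let $r>0$. Each of the inequalities
\[
\sigma_{\max}(G)\le\sqrt{m}+\sqrt{k}+r,\qquad
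\sigma_{\min}(G)\ge\sqrt{m}-\sqrt{k}-r
\]
fails with probability at most $e^{-r^{2}/2}$.
\end{lem}

The second says that a coordinate of a random unit vector in $\R^{m}$ has size
about $1/\sqrt{m}$.

\begin{lem}\label{lem:sphere}
Let $\theta$ be uniform on the unit sphere of $\R^{m}$. For $0<b<1$ and $u>0$,
\[
\Prob\left[|\theta_{1}|<b/\sqrt{m}\right]\le b,\qquad
\Prob\left[|\theta_{1}|>\sqrt{u/m}\right]\le2e^{-u/2}.
\]
\end{lem}

\begin{proof}
Write $\theta=g/\|g\|$ with $g=(g_{1},g')\sim N(0,I_{m})$. The first event is
$|g_{1}|<b\|g'\|/\sqrt{m-b^{2}}$. The density of $g_{1}$ is at most $1/2$, so
this has probability at most $b\,\E\|g'\|/\sqrt{m-b^{2}}\le b$.

Since $\|g\|$ is independent of $\theta$ and $\E\|g\|^{2k}\ge m^{k}$, the even
moments of $\sqrt{m}\,\theta_{1}$ are at most those of $g_{1}$. Its odd moments
vanish, so $\E e^{r\sqrt{m}\,\theta_{1}}\le e^{r^{2}/2}$, and the Chernoff
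bound gives the second claim.
\end{proof}

\section{The clipped private power iteration}

Algorithm~\ref{alg:pca} is the algorithm of \cite{EneNguyen26}. In it,
$\clip_{R}$ is the projection onto the Euclidean ball of radius $R$ about the
origin, and $C$ is a large absolute constant; any $C\ge700$ works. The vectors
that we normalize, here and below, are nonzero almost surely.

\begin{algorithm}[H]
\caption{Clipped private power iteration \cite{EneNguyen26}}\label{alg:pca}
\begin{algorithmic}[1]
\STATE \textbf{Input}: $y_{1},\dots,y_{n}\in\R^{d}$ and parameters
$\Lambda,\alpha,\eps,\delta$
\STATE Set $\gamma=1/256$, \ $T=\lceil C\log(ed)/\alpha\rceil$, \
$u=C\log(nT/\gamma)$, \ $\bar{\delta}=\min\{\delta,\gamma/(10nT)\}$
\STATE Set $R=\Lambda(\sqrt{d}+\sqrt{2u})\sqrt{2u}$ \ and \
$\tau=4R\sqrt{T\log(1/\bar{\delta})}/(n\eps)$
\STATE Draw a uniform unit vector $x_{0}$ and
$g_{0},\dots,g_{T-1}\sim N(0,\tau^{2}I_{d})$, all independently
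\FOR{$t=0,\dots,T-1$}
\STATE $q_{t}=\frac{1}{n}\sum_{i=1}^{n}\clip_{R}(y_{i}y_{i}^{\top}x_{t})$
\ and \ $x_{t+1}=(q_{t}+g_{t})/\|q_{t}+g_{t}\|$
\ENDFOR
\STATE \textbf{return} $x_{J}$ for an independent uniform
$J\in\{0,\dots,T-1\}$
\end{algorithmic}
\end{algorithm}

\textbf{Analysis outline.} Let $Y$ be the $n\times d$ matrix with rows
$y_{i}^{\top}$, and put $\whSigma=Y^{\top}Y/n$ and $\whl=\|\whSigma\|_{2}$. The
\emph{unclipped run} uses the same starting point and the same noise as the
algorithm:
\begin{equation}\label{eq:unclipped}
\wx_{0}=x_{0},\qquad
\wx_{t+1}=\frac{\whSigma\wx_{t}+g_{t}}{\|\whSigma\wx_{t}+g_{t}\|}.
\end{equation}
After checking privacy in Section~\ref{sec:privacy}, we show in
Section~\ref{sec:clipping} that the two runs are likely to coincide.
Section~\ref{sec:power} analyzes \eqref{eq:unclipped} for a fixed matrix, and
Section~\ref{sec:main} passes from $\whSigma$ to $\Sigma$.

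\section{Privacy}\label{sec:privacy}

We use the standard composition bound for Gaussian noise \cite{BunSteinke16}.
Answering $T$ adaptively chosen queries of $\ell_{2}$-sensitivity $s$, each
with independent $N(0,\tau^{2}I_{d})$ noise, is
$(\kappa+2\sqrt{\kappa\log(1/\delta')},\delta')$-DP for every
$\delta'\in(0,1)$, where $\kappa=Ts^{2}/(2\tau^{2})$.

\begin{prop}\label{prop:privacy}
Algorithm~\ref{alg:pca} is $(\eps,\delta)$-DP.
\end{prop}

\begin{proof}
Fix $x_{0}$ and $J$. The output is a function of the noisy answers
$q_{t}+g_{t}$, and given the earlier answers, $q_{t}$ has sensitivity $2R/n$.
Thus $\kappa=\eps^{2}/(8\log(1/\bar{\delta}))$. Take
$\delta'=\bar{\delta}\le\delta$. As $\log(1/\bar{\delta})\ge1$, the first
privacy parameter is at most $\eps/8+\eps/\sqrt{2}<\eps$.
\end{proof}

\section{Rotational symmetry and the no-clipping event}\label{sec:clipping}

For Gaussian data we can write $Y=G\Sigma^{1/2}$, where $G$ has independent
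$N(0,1)$ entries. The correlations of $\wx_{t}$ with the samples are the
coordinates of $Y\wx_{t}\in\R^{n}$. This vector turns out to point in a
uniformly random direction, so none of its coordinates is large.

\begin{prop}\label{prop:clipping}
For Gaussian data with $\lambda_{1}\le\Lambda$,
\[
\Prob\left[\whl\le2\lambda_{1}\text{ and }x_{t}\ne\wx_{t}
\text{ for some }t\le T\right]\le\gamma.
\]
\end{prop}

\begin{proof}
Fix $t<T$ and let $p=Y\wx_{t}$. Replace $Y$ by $QY$, where $Q$ is a fixed
$n\times n$ orthogonal matrix. This preserves the joint law of $Y$, $x_{0}$ and
the noise. It leaves $\whSigma$, and hence $\wx_{t}$, unchanged, so it turns
$p$ into $Qp$. The law of $p$ is therefore rotation invariant: if $p\ne0$, its
direction is uniform on the sphere. Since $p_{i}=y_{i}^{\top}\wx_{t}$ and
$\|p\|^{2}=n\,\wx_{t}^{\top}\whSigma\wx_{t}\le n\whl$, Lemma~\ref{lem:sphere}
gives
\[
\Prob\left[|y_{i}^{\top}\wx_{t}|>\sqrt{u\whl}\,\right]
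\le\Prob\left[|p_{i}|>\|p\|\sqrt{u/n}\right]\le2e^{-u/2}.
\]
Next, apply Lemma~\ref{lem:gauss} with $r=\sqrt{u}$ to the $i$th row of $G$,
viewed as a $d\times1$ matrix. As $1+\sqrt{u}\le\sqrt{2u}$,
\[
\Prob\left[\|y_{i}\|>\sqrt{\lambda_{1}}(\sqrt{d}+\sqrt{2u})\right]\le e^{-u/2}.
\]
Except with probability $3nTe^{-u/2}\le\gamma$, none of these events occurs for
any $i\le n$ and $t<T$. If also $\whl\le2\lambda_{1}$, then for all such $i$
and $t$,
\[
\|y_{i}y_{i}^{\top}\wx_{t}\|=\|y_{i}\|\,|y_{i}^{\top}\wx_{t}|
\le\lambda_{1}(\sqrt{d}+\sqrt{2u})\sqrt{2u}\le R.
\]
In that case $x_{t}=\wx_{t}$ implies $q_{t}=\whSigma\wx_{t}$, so the two runs
agree by induction.
\end{proof}

\section{Noisy power method}\label{sec:power}

In this section $W\succeq0$ is a fixed $d\times d$ matrix with
$\lambda=\|W\|_{2}>0$. Starting from a uniform unit vector $x_{0}$, and with
independent $g_{t}\sim N(0,\tau^{2}I_{d})$, let
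\[
z_{t}=Wx_{t}+g_{t},\qquad x_{t+1}=z_{t}/\|z_{t}\|.
\]

\begin{thm}\label{thm:power}
Let $0<\beta<1/6$ and suppose that $d\tau^{2}T/\lambda^{2}\le\beta^{3}$. With
probability at least $1-6\beta$,
\[
\sum_{t<T}\left(1-\frac{x_{t}^{\top}Wx_{t}}{\lambda}\right)
\le\log\frac{d}{\beta^{3}}.
\]
\end{thm}

The idea is to undo the normalization. When $\lambda=1$, each suboptimal step
shrinks the unnormalized iterate in mean square. But the iterate cannot become
much shorter than $1/\sqrt{d}$, because its component along a top eigenvector
starts at about that size and hardly moves.

\begin{proof}
Dividing $W$ and $\tau$ by $\lambda$, we may assume $\lambda=1$. Let $v$ be a
unit vector with $Wv=v$, and set
\[
\Delta_{t}=1-x_{t}^{\top}Wx_{t}\ge0,\qquad
D_{t}=\sum_{k<t}\Delta_{k},\qquad
\rho_{t}=\prod_{k<t}\|z_{k}\|.
\]
These three quantities are determined by
$\mathcal{F}_{t}=\sigma(x_{0},g_{0},\dots,g_{t-1})$. Since $W^{2}\preceq W$,
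\[
\E\left[\|z_{t}\|^{2}\mid\mathcal{F}_{t}\right]=\|Wx_{t}\|^{2}+d\tau^{2}
\le1-\Delta_{t}+d\tau^{2}\le e^{d\tau^{2}-\Delta_{t}}.
\]
Multiplying by $\rho_{t}^{2}e^{D_{t}+\Delta_{t}}$ gives
$\E[\rho_{t+1}^{2}e^{D_{t+1}}]\le e^{d\tau^{2}}\E[\rho_{t}^{2}e^{D_{t}}]$. As
$\rho_{0}=1$ and $D_{0}=0$, for all $t\le T$ we have
\begin{equation}\label{eq:length}
\E[\rho_{t}^{2}]\le\E[\rho_{t}^{2}e^{D_{t}}]\le e^{d\tau^{2}T}\le2.
\end{equation}

Now take the inner product of $\rho_{t+1}x_{t+1}=\rho_{t}(Wx_{t}+g_{t})$ with
$v$ and sum over $t<T$:
\[
\rho_{T}\,v^{\top}x_{T}=v^{\top}x_{0}+\xi,\qquad\text{where }
\xi=\sum_{t<T}\rho_{t}\,v^{\top}g_{t}.
\]
The terms of $\xi$ are martingale differences, hence orthogonal, so
\eqref{eq:length} yields
\begin{equation}\label{eq:overlap}
\E[\xi^{2}]=\tau^{2}\sum_{t<T}\E[\rho_{t}^{2}]\le2\tau^{2}T\le2\beta^{3}/d.
\end{equation}

Each of the three inequalities
\[
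|v^{\top}x_{0}|\ge2\beta/\sqrt{d},\qquad
|\xi|\le\beta/\sqrt{d},\qquad
\rho_{T}^{2}e^{D_{T}}\le1/\beta
\]
fails with probability at most $2\beta$: the first by Lemma~\ref{lem:sphere},
and the others by Markov's inequality with \eqref{eq:overlap} and
\eqref{eq:length}. The first two give
$\rho_{T}\ge|v^{\top}x_{0}+\xi|\ge\beta/\sqrt{d}$, and the third then gives
$e^{D_{T}}\le d/\beta^{3}$.
\end{proof}

\section{Proof of the main theorem}\label{sec:main}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The privacy claim is Proposition~\ref{prop:privacy}. We prove the accuracy
claim whenever
\begin{equation}\label{eq:n}
n\ge K\left(\frac{d}{\alpha^{2}}
+\frac{T\sqrt{du(d+u)\log(1/\bar{\delta})}}{\eps}\right),\qquad K=2^{18}.
\end{equation}
The second term is
$O\big(\frac{d}{\eps\alpha}\log(ed)\log^{3/2}(nT/\delta)\big)$, so \eqref{eq:n}
holds for every $n$ above a threshold
$n_{0}=\wtO(d/\alpha^{2}+d/(\eps\alpha))$.

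Put $a=\alpha/8$. By \eqref{eq:n}, $\sqrt{d}+4\le a\sqrt{n}$. Applying
Lemma~\ref{lem:gauss} to $G$ with $r=4$, we find that except with probability
$2e^{-8}\le\gamma$,
\begin{equation}\label{eq:cov}
(1-a)^{2}\,\Sigma\preceq\whSigma\preceq(1+a)^{2}\,\Sigma.
\end{equation}
Condition on any dataset that satisfies \eqref{eq:cov}; this does not affect
the law of $x_{0}$, the noise, or $J$. Then
$\Lambda/4\le\lambda_{1}/2\le\whl\le2\lambda_{1}$. Using
$R^{2}\le6\Lambda^{2}u(d+u)$ and \eqref{eq:n},
\[
\frac{d\tau^{2}T}{\whl^{2}}
\le\frac{1536\,T^{2}du(d+u)\log(1/\bar{\delta})}{n^{2}\eps^{2}}
\le\frac{1536}{K^{2}}\le\gamma^{3}.
\]
So Theorem~\ref{thm:power} applies to the unclipped run, with $W=\whSigma$ and
$\beta=\gamma$. Except with probability $6\gamma$, the nonnegative errors
$1-\wx_{t}^{\top}\whSigma\wx_{t}/\whl$ for $t<T$ sum to at most
$\log(d/\gamma^{3})\le17\log(ed)\le\alpha T/40$. In that case at most $T/20$ of
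them exceed $\alpha/2$. If $J$ avoids these indices, two uses of \eqref{eq:cov}
give
\[
\wx_{J}^{\top}\Sigma\wx_{J}\ge\frac{(1-\alpha/2)\,\whl}{(1+a)^{2}}
\ge\left(1-\frac{\alpha}{2}\right)\left(\frac{1-a}{1+a}\right)^{2}\lambda_{1}
\ge\left(1-\frac{\alpha}{2}\right)(1-4a)\lambda_{1}\ge(1-\alpha)\lambda_{1}.
\]
Finally, by Proposition~\ref{prop:clipping}, the probability that
\eqref{eq:cov} holds and $x_{J}\ne\wx_{J}$ is at most $\gamma$. By a union
bound, the algorithm fails with probability at most
$\gamma+6\gamma+1/20+\gamma<1/10$.
\end{proof}

\begin{thebibliography}{10}

\bibitem{AllenZhuLi17}
Zeyuan Allen-Zhu and Yuanzhi Li.
\newblock Follow the compressed leader: Faster online learning of eigenvectors
and faster {MMWU}.
\newblock In {\em ICML}, 2017. arXiv:1701.01722.

\bibitem{BrownDELST24}
Gavin Brown, Krishnamurthy Dvijotham, Georgina Evans, Daogao Liu, Adam Smith,
and Abhradeep Thakurta.
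\newblock Private gradient descent for linear regression: Tighter error bounds
and instance-specific uncertainty estimation.
\newblock In {\em ICML}, 2024. arXiv:2402.13531.

\bibitem{BunSteinke16}
Mark Bun and Thomas Steinke.
\newblock Concentrated differential privacy: Simplifications, extensions, and
lower bounds.
\newblock In {\em TCC}, pages 635--658, 2016.

\bibitem{DavidsonSzarek01}
Kenneth~R. Davidson and Stanis{\l}aw~J. Szarek.
\newblock Local operator theory, random matrices and {B}anach spaces.
\newblock In {\em Handbook of the Geometry of Banach Spaces}, volume~1, pages
317--366. Elsevier, 2001.

\bibitem{EneNguyen26}
Alina Ene and Huy~L. Nguyen.
\newblock Gap-free differentially private {PCA} for {G}aussian data, 2026.
\newblock arXiv:2609.31614.

\bibitem{GuKTY26}
Anming Gu, Syamantak Kumar, Kevin Tian, and Chutong Yang.
\newblock Gap-free streaming {PCA} beyond rank-one updates: Near-optimal rates
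and applications to differential privacy, 2026.
\newblock arXiv:2609.26508.

\bibitem{HardtR13}
Moritz Hardt and Aaron Roth.
\newblock Beyond worst-case analysis in private singular vector computation.
\newblock In {\em STOC}, pages 331--340, 2013.

\bibitem{JainJKNS16}
Prateek Jain, Chi Jin, Sham~M. Kakade, Praneeth Netrapalli, and Aaron Sidford.
\newblock Streaming {PCA}: Matching matrix {B}ernstein and near-optimal finite
sample guarantees for {O}ja's algorithm.
\newblock In {\em COLT}, 2016. arXiv:1602.06929.

\bibitem{LiuKJO22}
Xiyang Liu, Weihao Kong, Prateek Jain, and Sewoong Oh.
\newblock {DP-PCA}: Statistically optimal and differentially private {PCA}.
\newblock In {\em NeurIPS}, 2022.

\bibitem{LiuKO22}
Xiyang Liu, Weihao Kong, and Sewoong Oh.
\newblock Differential privacy and robust statistics in high dimensions.
\newblock In {\em COLT}, pages 1167--1246, 2022.

\bibitem{NguyenEN26}
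Ta~Duy Nguyen, Alina Ene, and Huy~L. Nguyen.
\newblock Adaptive power iteration method for differentially private {PCA},
2026.
\newblock arXiv:2602.11454.

\bibitem{Shamir16}
Ohad Shamir.
\newblock Convergence of stochastic gradient descent for {PCA}.
\newblock In {\em ICML}, pages 257--265, 2016.

\end{thebibliography}

\end{document}
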